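# Verifying random binarized neural networks: Spectral cuts and the limits of convex relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how strong convex relaxations can be for verifying random binarized networks. The networks have independent uniform $\pm1$ weights, zero biases, fixed depth, and width $n\to\infty$. The task is to bound the fraction of last-layer neurons that a perturbation of a discrete-valued input can flip. Single-neuron convex hulls give no bound below $1/2$. We introduce *spectral cuts*, linear inequalities that are valid for every binarized network. For $\ell_\infty$ perturbations of a random network, one cut per layer comes within an absolute constant factor of the exact optimum. For sparse perturbations of unit amplitude, the cuts certify the $2/3$ power of the true fraction, up to constants. We prove that this loss is unavoidable for semidefinite certificates whose dimension and multipliers are at most $\exp(n^c)$, and whose lifted variables depend on the first-layer weights only through the unperturbed pre-activations.

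**Keywords:** Binarized Neural Networks · Verification · Cutting Planes · Semidefinite Programming.

## 1 Introduction

Binarized neural networks [10] replace most arithmetic by bit operations, which makes them attractive on small devices. Like other networks, they can be vulnerable to adversarial perturbations [23]. Their robustness can be verified by mixed-integer programming (MIP) [12], whose performance depends on the strength of the underlying convex relaxation.

Lyu and Huchette [17] and Han and Gómez [9] described the convex hull of a single binarized neuron. From an example and from experiments, Lyu and Huchette concluded that convex relaxations of these networks are intrinsically weak, and they used their inequalities to reduce backtracking instead. Later work added hulls of neuron pairs [16], inequalities derived layer by layer [13], and semidefinite constraints [24]. We are not aware of an approximation guarantee for any of these relaxations. For ReLU networks, the barriers of [18, 22] concern relaxations that convexify individual neurons or groups of layers.

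This leaves open whether the weakness comes from convexity itself or from convexifying a few neurons at a time. We answer this question for random networks. The answer depends on the perturbation model.

### 1.1 Contribution

Consider a network with $L$ layers of $n$ neurons, uniform $\pm1$ weights and zero biases, and a discrete-valued input of unit root mean square. An adversary may change a fraction $p$ of the inputs by $\pm\epsilon$. We fix $L,\epsilon,p$ and let $n\to\infty$. With $\ell=2^{1-L}$, the fraction of flipped last-layer neurons behaves as follows with high probability. The last three rows omit absolute constant factors.

| | $\ell_\infty$ perturbations ($p=1$) | Sparse perturbations ($\epsilon=1$) |
|---|---|---|
| Bound from single-neuron hulls | at least $1/2$ | at least $1/2$ |
| Bound from $L$ spectral cuts | at most $\epsilon^{2\ell/3}$ | at most $p^{\ell/3}$ |
| Bound from any small certificate | at least $\epsilon^{2\ell/3}$ | at least $p^{\ell/3}$ |
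| True worst case | $\epsilon^{2\ell/3}$ | $p^{\ell/2}$ |

- *A strong linear relaxation.* We add one inequality per layer, in the original variables, each obtained from one eigenvalue computation. Theorem 1 bounds the resulting linear program (LP) on random networks. Corollary 1 gives a weaker guarantee for any network with moderate spectral norms and few neurons near their thresholds.
- *A constant-factor guarantee.* Theorem 2 determines the order of the exact optimum for all $\epsilon$ and $p$. For $\ell_\infty$ perturbations, the model used in the experiments of [17], the gap of the LP is bounded independently of the radius and the depth.
- *A matching barrier.* Theorem 3 shows, for all $\epsilon$ and $p$, that no semidefinite certificate of size $\exp(n^c)$ improves on our bound by more than an absolute constant factor. No complexity assumption is used. Size counts the dimension and the magnitude of the first-layer multipliers, and the lifted variables may depend on the first-layer weights only through the unperturbed pre-activations.

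The results are asymptotic and the constants are large. We make no claim about solver performance.

Several ingredients come from earlier work. Spectral norms and diagonal multipliers are standard for Lipschitz networks [6, 23], although sign activations have no Lipschitz constant. The response of a random sign layer to a fixed perturbation is classical [4], and our attack is a gradient-sign attack [8]. The barrier uses quiet planting [2] with a moment-matched hidden direction [5]. Related lower bounds for other random problems appear in [3, 7]. The passage to semidefinite programs rests on the smoothing method of Kothari and Lin [14], and the test we apply is close to that of Pelleriti and Pokutta [21]. Our additional task is to satisfy every discontinuous, instance-dependent neuron constraint.

## 2 Spectral cuts for binarized networks

We consider networks

$$x^j=\operatorname{sign}(W^jx^{j-1}+b^j)\qquad\forall j\in[L],\tag{1}$$

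where $W^j\in\{-1,0,1\}^{n\times n}$ and $\operatorname{sign}(0)=1$. A reference input $\bar x=\bar x^0$ has activations $\bar x^j$ and pre-activations $a^j=W^j\bar x^{j-1}+b^j$. Put $g^j=a^j/\sqrt n$. The indicator that a neuron flips is the affine function $f^j_i=(1-\bar x^j_ix^j_i)/2$. For $\epsilon,p\in(0,1]$, define

$$X=\{\bar x+\epsilon\delta:\ \delta\in\{-1,0,1\}^n,\ \|\delta\|_1\le pn\},\qquad \mathrm{OPT}=\max_{x^0\in X}\sum_if^L_i .$$

This is the verification problem for the output $\bar x^L\cdot x^L=n-2\sum_if_i^L$. Any other output with ternary weights moves by at most $2\,\mathrm{OPT}$. We write

$$\eta=\epsilon^2p,\qquad h=p\ln(e/p),\qquad \ell=2^{1-L}.$$

Thus $\|x^0-\bar x\|^2\le\eta n$ on $X$, and $h\le\min\{1,2\sqrt p\}$. Unmarked norms are Euclidean or spectral.

In the *random model*, the weights are independent and uniform in $\{-1,1\}$ and the biases are zero. The input $\bar x$ is deterministic, has entries in a fixed finite set, and satisfies $\|\bar x\|^2/n\to1$. "With high probability" (w.h.p.) refers to $n\to\infty$ with all other parameters fixed. The constants $c,C>0$ are absolute, while $O(\cdot)$ and $\Omega(\cdot)$ may depend on the fixed parameters.

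We apply the central limit theorem (CLT) to linear forms with coefficients $O(n^{-1/2})$. Passing to subsequences makes the resulting estimates uniform over such forms. By the CLT and [25], for each fixed $\tau>0$ we have w.h.p.

$$|\{i:|g^j_i|\le\tau\}|\le\tau n,\qquad \|W^j\|\le3\sqrt n\qquad\forall j\in[L].\tag{2}$$

### 2.1 Cuts for a single layer

**Proposition 1.** *Take any network (1), vectors $\beta>0$ and $d\ge0$, and $\lambda=\|\operatorname{diag}(d)^{1/2}W^j\operatorname{diag}(\beta)^{-1/2}\|^2$. Every input-output pair of layer $j$ satisfies*

$$\sum_id_i(a^j_i)^2f^j_i\le\lambda\sum_k\beta_k(x^{j-1}_k-\bar x^{j-1}_k)^2.$$

*Proof.* Let $\Delta=W^j(x^{j-1}-\bar x^{j-1})$. If neuron $i$ flips, then $|\Delta_i|\ge|a^j_i|$. The left side is therefore at most $\sum_id_i\Delta_i^2$, which is at most the right side. □

For $j\ge2$ this inequality is linear, because $(x^{j-1}_k-\bar x^{j-1}_k)^2=4f_k^{j-1}$. For $j=1$ we take $\beta=\mathbf 1$ and replace the right side by $\lambda\eta n$. We call the resulting inequalities *spectral cuts*.

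**Corollary 1.** *Suppose a network (1) has $\|W^j\|^2\le\Gamma n$ for all $j$, where $\Gamma\ge1$. Suppose also that $|\{i:|g_i^j|\le\tau\}|\le\Gamma\tau n$ for all $j$ and all $\tau\ge\eta^{1/3}$. Then the cuts with $\beta=d=\mathbf 1$, together with $0\le f\le1$, imply $\sum_if_i^L\le6\Gamma^{3/2}\eta^{3^{-L}}n$.*

*Proof.* Let $\eta_0=\eta$ and $\eta_j=8\Gamma\eta_{j-1}^{1/3}\ge\eta$. Split layer $j$ at $|g_i^j|=\tau=\eta_{j-1}^{1/3}$. Inductively, $\sum_if_i^j\le\Gamma\tau n+\Gamma\eta_{j-1}n/\tau^2=\eta_jn/4$. Finally, $\eta_L\le(8\Gamma)^{3/2}\eta^{3^{-L}}$. □

### 2.2 Cuts for the entire network

Unit weights cost a cube root in every layer. However, flips concentrate on a known set of neurons near their thresholds, and suitable weights pass this information to the next layer. Set $\tau_1=\eta^{1/3}$ and $\tau_{j+1}=40\sqrt{\tau_j}$, so that $\tau_L\le1600\,\eta^{\ell/3}$. Let $\beta^0=\mathbf 1$ and

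$$\beta^j_i=\begin{cases}1&|g^j_i|\le\sqrt{\tau_j}\\ \tau_j^{-1/2}&\text{otherwise,}\end{cases}\qquad d^j_i=\begin{cases}0&|g^j_i|\le\tau_j\\ \beta_i^j\tau_j^2/(g^j_i)^2&\text{otherwise.}\end{cases}$$

Let $\lambda_j$ be the constant of Proposition 1 for $(\beta^{j-1},d^j)$. Define $\mathrm{LP}$ as the maximum of $\sum_if^L_i$ over $f\in[0,1]^{Ln}$ subject to

$$\sum_id^1_i(a^1_i)^2f^1_i\le\lambda_1\eta n,\tag{3a}$$

$$\sum_id^j_i(a^j_i)^2f^j_i\le4\lambda_j\sum_k\beta^{j-1}_kf^{j-1}_k\qquad\forall j\in\{2,\dots,L\}.\tag{3b}$$

**Theorem 1.** *Every network has $\mathrm{OPT}\le\mathrm{LP}$. In the random model, w.h.p. $\mathrm{LP}\le11\tau_Ln\le C\eta^{\ell/3}n$.*

*Proof.* The first claim is Proposition 1. The second is trivial if $\tau_L>1$, so assume that all $\tau_j\le1$. Then $\beta^j\ge1$ and $0\le d^j\le1$. By (2), $\lambda_1\le9n$.

We claim that $\lambda_j\le329\tau_jn$ for $j\ge2$. Condition on the earlier layers, write $\tau=\tau_j$, and let $S=\{k:|g^{j-1}_k|\le\sqrt{\tau_{j-1}}\}$. By (2), $|S|\le\tau n$. Splitting the columns along $S$ gives

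$$\lambda_j\le\|\operatorname{diag}(d^j)^{1/2}W^j_S\|^2+9\tau n.$$

Fix a unit vector $v$ and a row $w$ of $W^j$, with associated values $g$ and $d=d(g)$. Given $g$, the signs $w_k\bar x_k^{j-1}$ are a uniformly permuted fixed vector. Hence $|\mathbb E[w\cdot v\mid g]|\le|g|$, and these signs are negatively associated [11].

Let $Y=w\cdot v-\mathbb E[w\cdot v\mid g]$. Separate the positive and negative coefficients $v_k\bar x_k^{j-1}$ by Cauchy–Schwarz, and apply negative association and Hoeffding's lemma. This gives $\mathbb E[e^{tY}\mid g]\le e^{t^2}$ for all $t$, so $\mathbb E[e^{Y^2/8}\mid g]\le\sqrt2$. Since $\int_{\mathbb R}d(g)\,dg\le4\tau$, for large $n$ we obtain

$$\mathbb E\big[d\,e^{(w\cdot v)^2/16}\big]\le\sqrt2\,\mathbb E\big[d(g)e^{g^2/8}\big]\le3\tau .$$

Here we used the CLT, with uniform integrability supplied by $\mathbb Ee^{g^2/4}\le\sqrt2$.

As $0\le d\le1$, convexity gives $\mathbb Ee^{d(w\cdot v)^2/16}\le1+3\tau$. The rows are independent, so $\sum_id_i^j(w_i\cdot v)^2>80\tau n$ has probability at most $e^{-2\tau n}$. A $1/2$-net of the unit sphere of $\mathbb R^S$ has at most $5^{\tau n}$ points. Thus w.h.p. $\|\operatorname{diag}(d^j)^{1/2}W^j_S\|^2\le320\tau n$, proving the claim.

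Now put $\Psi_j=\frac1n\sum_i\beta_i^jf_i^j$. By (2),

$$n^2\tau_j^2(\Psi_j-\tau_j)\le\sum_id^j_i(a^j_i)^2f^j_i.\tag{4}$$

So (3a) gives $\Psi_1\le10\tau_1$, and (3b) gives $\Psi_j\le\tau_j+1316\,\Psi_{j-1}/\tau_j$. Since $\tau_{j-1}=\tau_j^2/1600$, the constraints (3b) imply

$$\Psi_1\le11\tau_1\ \Longrightarrow\ \Psi_j\le11\tau_j\quad\forall j\in[L].\tag{5}$$

Finally, $\sum_if_i^L\le n\Psi_L$. □

## 3 Analysis of the relaxation

From now on we work in the random model.

### 3.1 Single-neuron hulls

The weakness seen in Example 2 of [17] is typical.

**Proposition 2.** *Relax each neuron to the convex hull of its graph, over $X$ in the first layer and over $\{-1,1\}^n$ in later layers. W.h.p. the resulting bound on $\mathrm{OPT}$ is at least $n/2$.*

*Proof.* The point $x^0=\bar x$, $x^1=\dots=x^L=0$ is feasible. For a later neuron with weights $w$, average the points $(w,1)$ and $(-w,-1)$. For a first-layer neuron, average the inputs $\bar x\pm\epsilon w'$, where $w'$ keeps $\lfloor pn\rfloor$ entries of $w$. Their outputs are opposite, because w.h.p. $\max_i|a_i^1|\le\sqrt n\ln n$. □

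### 3.2 The intermediate layers

**Lemma 1.** *Fix $\rho\in(0,1]$. W.h.p., every pattern $x^1$ with at most $\rho n$ flips produces at most $36\rho^\ell n$ flips in layer $L$. A pattern with at least $\rho n$ flips, chosen independently of $W^2,\dots,W^L$, produces at least $\rho^\ell n/4$ flips w.h.p.*

*Proof.* Suppose two inputs to a neuron differ in $\rho'n$ places. Their pre-activations are $A+B$ and $A-B$, where $A$ and $B$ are independent sums of $(1-\rho')n$ and $\rho'n$ signs. The outputs differ with probability $\frac2\pi\arcsin\sqrt{\rho'}+o(1)$, independently across neurons.

If $\rho'\ge\rho$, then w.h.p. at least $\sqrt\rho\,n/2$ neurons flip. If $\rho'\le\rho$, the flip probability is at most $2\sqrt\rho$, so more than $6\sqrt\rho\,n$ flips occur with probability at most $\exp((2(e-1)-6)\sqrt\rho\,n)$. There are at most $(e/\rho)^{\rho n}\le e^{2\sqrt\rho n}$ such inputs, so a union bound applies. Iterate the maps $\rho\mapsto\sqrt\rho/2$ and $\rho\mapsto\min\{1,6\sqrt\rho\}$. □

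### 3.3 The input layer

We now isolate randomness in $W^1$ that does not affect the reference activations. Put $c_1=10^{-7}$. Since $\bar x$ takes finitely many values, we can choose disjoint pairs of coordinates such that $\bar x$ is constant on each pair. Choose a family $K$ of $\lfloor n/4\rfloor$ pairs and a further family $J$ of $\lfloor c_1^3pn/1000\rfloor$ pairs. For a pair $k=(k',k'')$, let

$$V_{ik}=(W^1_{ik'}-W^1_{ik''})/2\in\{-1,0,1\}.$$

A vector $\xi\in\{-1,0,1\}^{K\cup J}$ defines a perturbation by $\delta_{k'}=\xi_k$ and $\delta_{k''}=-\xi_k$. Its pre-activations are

$$W^1(\bar x+\epsilon\delta)=a^1+2\epsilon V\xi.\tag{6}$$

The *context* consists of the sums $W^1_{ik'}+W^1_{ik''}$, the unpaired columns of $W^1$, and $W^2,\dots,W^L$. It determines $a^1$ and the support of $V$. Given the context, the nonzero entries of $V$ are independent uniform signs. We call them the *free bits* and denote their law by $Q$.

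For fixed $\tau\in(0,1]$, let $T=\{i:|g_i^1|\le\tau\}$ and $T_k=\{i\in T:V_{ik}\ne0\}$. A context is *typical* if:

- $\tau n/2\le|T|\le\tau n$, and $|T_k|\ge\tau n/5$ for every $k\in K$;
- every row has at least $n/10$ free bits in $K$ and at least $|J|/3$ in $J$;
- $\max_i|a^1_i|\le\sqrt n\ln n$.

By the CLT and Hoeffding's inequality, the context is typical w.h.p. For $u\in\{-1,1\}^T$, put $s_k=|T_k|^{-1/2}\sum_{i\in T_k}u_iV_{ik}$.

**Lemma 2.** *Fix a typical context, a vector $u$, and a constant $M>0$ with $\tau\le c_1pM^2$ and $\tau^3\le c_1\eta pM^2$. Put $q=p/100$. Suppose the columns $k\in K$ of $V$ are independent, each vector $(u_iV_{ik})_{i\in T_k}$ is exchangeable, $\mathbb Es_k^2=1$, and $\Pr[|s_k|\ge M]\ge q$. Then w.h.p. some $\xi\in\{-1,0,1\}^K$ with $\|\xi\|_1\le qn$ satisfies*

$$2\epsilon u_i(V_K\xi)_i>2\tau\sqrt n\quad\text{for at least }0.9|T|\text{ rows }i\in T.$$

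*Proof.* Set $\xi_k=\operatorname{sign}(s_k)$ when $|s_k|\ge M$, and $\xi_k=0$ otherwise. Independently reset entries to zero so that $\Pr[\xi_k\ne0]=q$. Then $\|\xi\|_1\le qn$ w.h.p.

By exchangeability, $\mathbb E[u_iV_{ik}\xi_k]\ge qM/\sqrt{\tau n}$ for $i\in T_k$. Hence $u_i(V_K\xi)_i$ has mean at least $\mu=qM\sqrt n/(10\sqrt\tau)$. Its centered version $Y_i$ has variance at most $qn/4$.

For distinct $i,i'\in T_k$,

$$\mathbb E[u_iV_{ik}u_{i'}V_{i'k}\xi_k^2]=\frac{\mathbb E[\xi_k^2(s_k^2-1)]}{|T_k|-1}=O(1/n).$$

The product of the two means is also $O(1/n)$, so $\mathbb E[Y_iY_{i'}]=O(1)$. Expanding over the independent columns gives $\operatorname{Cov}(Y_i^2,Y_{i'}^2)=2\mathbb E[Y_iY_{i'}]^2+O(n)=O(n)$. Thus $\sum_{i\in T}Y_i^2$ has variance $O(n^3)$, and w.h.p. it is at most $qn|T|$.

Consequently at most $4qn|T|/\mu^2\le|T|/10$ rows have $Y_i\le-\mu/2$. Every other row satisfies $2\epsilon u_i(V_K\xi)_i>\epsilon\mu\ge2\tau\sqrt n$. □

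### 3.4 The exact optimum

**Theorem 2.** *In the random model, w.h.p.*

$$c\big(\eta^{1/2}+(\eta h)^{1/3}\big)^\ell n\le\mathrm{OPT}\le C\big(\eta^{1/2}+(\eta h)^{1/3}\big)^\ell n.$$

*Proof.* By Lemma 1 it suffices to treat $L=1$.

For the upper bound we may assume $\eta\le1/4$. Put $\tau=14(\eta^{1/2}+(\eta h)^{1/3})$. Fix $\delta$ and a row $w$, and let $\Delta=\epsilon\,w\cdot\delta/\sqrt n$. A flip requires $|\Delta|\ge|g|$. In any Gaussian limit, $\Delta$ is a multiple of $g$ with coefficient at most $1/2$ in absolute value, plus an independent Gaussian of variance at most $\eta$. Hence, uniformly in $\delta$ and for large $n$,

$$\Pr[|\Delta|\ge|g|\ge\tau]\le o(1)+\int_{|t|\ge\tau}\frac{2e^{-t^2/(8\eta)}}{\sqrt{2\pi}}\,dt\le5\sqrt\eta\,e^{-\tau^2/(8\eta)}.$$

Since $\tau\ge5e\sqrt\eta$, this event occurs in at least $\tau n$ rows with probability at most $e^{-\tau^3n/(8\eta)}\le e^{-3hn}$. Also $|X|\le(2e/p)^{pn}\le e^{2hn}$. A union bound and (2) give $\mathrm{OPT}\le2\tau n$.

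For the lower bound, first set $\xi_k=1$ on $\lfloor pn/4\rfloor$ fixed pairs. This perturbation is orthogonal to $\bar x$, so the flipped fraction tends to $\frac1\pi\arctan\sqrt{\eta/2}>\sqrt\eta/6$. This suffices when $\eta\ge h^2$.

If $\eta<h^2$, apply Lemma 2 under $Q$ with $u_i=-\bar x_i^1$, $M=\sqrt{\ln(e/p)}$ and $\tau=c_1(\eta h)^{1/3}\le c_1h$. The tail hypothesis holds because a standard Gaussian exceeds $M\geq 1$ in absolute value with probability at least $e^{-M^2/2}/(M\sqrt{2\pi})>p/5$. By (6), at least $0.9|T|\ge0.45\tau n$ neurons flip. □

**Corollary 2.** *In the random model with $p=1$, w.h.p. $\mathrm{OPT}\le\mathrm{LP}\le C\cdot\mathrm{OPT}$. The same holds if $X$ is replaced by the continuous $\ell_\infty$ ball of radius $\epsilon$ about $\bar x$.*

*Proof.* Combine Theorems 1 and 2 with $h=1$. The ball contains $X$, and (3) uses only $\|x^0-\bar x\|^2\le\epsilon^2n$. □

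## 4 Limits of convex relaxation

For $\epsilon=1$, Theorems 1 and 2 differ by a factor of order $p^{-\ell/6}$. We show that a very large class of relaxations has the same gap.

### 4.1 Semidefinite certificates

Fix $\gamma>0$. Let $Z$ be the set of $z=(x,y)\in X\times\{-1,1\}^n$ such that setting $x^1=y$ and evaluating the remaining layers gives at least $\gamma n$ flips in layer $L$. A genuine counterexample also satisfies

$$\nu_i(z):=y_i(W^1x)_i\ge0\qquad\forall i\in[n].$$

**Definition 1.** *A linear space $U$ of real functions on $Z$ is* admissible *if it is chosen as a function of $\bar x$, $a^1$ and $W^2,\dots,W^L$. A* certificate *over $U$ is an identity*

$$\sigma_0+\sum_{i=1}^n\sigma_i\nu_i=-1\quad\text{on }Z,\tag{7}$$

*where each $\sigma_i$ is a sum of squares of functions in $U$. The $\sigma_i$ may depend arbitrarily on all weights. The* size *is the larger of $\dim U$ and $\max_{i\ge1,z\in Z}\sigma_i(z)$.*

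A certificate proves $\mathrm{OPT}<\gamma n$. This is the subspace description of semidefinite relaxations [15], with multipliers for the instance-dependent constraints. A basis of $U$ serves as the set of lifted variables.

The definition covers degree-$m$ sum-of-squares refutations of the formulation in [17], with $\dim U=n^{O(m)}$. Indeed, each hull inequality there is $(1\pm x_i^j)$ times a sign constraint, up to scaling, plus products of variable bounds. One takes the monomials of degree $O(m)$ in $x^0,\dots,x^L$, multiplied by $1$ or by the square root of the slack of a bound, an input or objective constraint, or a later-layer sign constraint.

The definition also covers branching on variables to depth $m$. Multiply each leaf's certificate by the leaf's indicator and sum, which increases the dimension by a factor $n^{O(m)}$.

The bound on the multipliers is a real restriction. We do not exclude certificates of small dimension with larger multipliers.

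**Theorem 3.** *In the random model, the following hold for all fixed $L,\epsilon,p$.*

1. *If $\gamma\ge C\eta^{\ell/3}$, then some admissible space has a certificate of size $O(n)$ w.h.p.*
2. *If $\gamma\le c\eta^{\ell/3}$, then for every admissible space, w.h.p. there is no certificate of size at most $\exp(n^c)$. This remains true if each $\nu_i$ is replaced by $\nu_i-1$.*

The last sentence accommodates the rounding of sign constraints for discrete inputs used in [17].

*Proof of Statement 1.* Choose $C$ so that $\gamma>11\tau_L$. If $\tau_L>1$, then $Z$ is empty. Otherwise Proposition 1 and (5) give $\Psi_1>11\tau_1$ on $Z$. Drop the superscript $1$. By (4),

$$H:=\sum_id_ia_i^2f_i-9n\|x-\bar x\|^2\ge\eta n^2\ge1\quad\text{on }Z.$$

Put $\Delta=W(x-\bar x)$. Checking $f_i=0$ and $f_i=1$ shows that $\Delta_i^2-a_i^2f_i=(\Delta_i+a_if_i)^2+2|a_i|f_i^2\nu_i$. Therefore

$$-1=(H-1)+\Big(9n\|x-\bar x\|^2-\sum_id_i\Delta_i^2\Big)+\sum_id_i(\Delta_i+a_if_i)^2+\sum_i2d_i|a_i|f_i^2\,\nu_i .$$

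The second term is a positive semidefinite quadratic form in $x-\bar x$. So this is a certificate of size $O(n)$ over the admissible span of $1$, the coordinates of $x$ and $y$, and $\sqrt{\max\{H-1,0\}}$. □

For Statement 2, we replace $Q$ by a law $P$ under which counterexamples exist. We then show that a small certificate cannot tell the two laws apart. From here on, $\tau=c_1\eta^{1/3}$, $M=2/\sqrt p$, $q=p/100$ and $D=\lfloor n^{1/7}\rfloor$. We fix a typical context, and all estimates are uniform over such contexts.

### 4.2 Planting a counterexample

For $k\in K$, let $\pi$ be the uniform law on $\{-1,1\}^{T_k}$, and let $s$ be the coordinate sum divided by $\sqrt{|T_k|}$. Let $\pi_0,\pi_1,\pi_2$ be $\pi$ conditioned on $|s|\le1/2$, on $1\le|s|\le2$, and on $M\le|s|\le2M$. Write $m_0,m_1,m_2$ for the corresponding means of $s^2$. Define

$$\pi^*=\pi+(q_1-q)\pi_0-q_1\pi_1+q\pi_2,\qquad q_1=q\,\frac{m_2-m_0}{m_1-m_0}.$$

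We have $q\le q_1\le16qM^2/3<0.22$, while $\pi(1\le|s|\le2)$ tends to a limit above $0.27$. So for large $n$, $\pi^*$ is a probability law with $\mathbb Es^2=1$ and $\Pr[|s|\ge M]\ge q$.

Its density $\phi_k$ with respect to $\pi$ is $O(1)$, even, and invariant under permutations. Since $\mathbb Es^2=1$, its nonconstant Fourier coefficients lie on even sets of size at least four.

To sample from $P$, choose $u\in\{-1,1\}^T$ uniformly. Draw $(u_iV_{ik})_{i\in T_k}$ from $\pi^*$, independently for $k\in K$. Leave all other free bits uniform.

**Lemma 3.** *Under $P$, each row of free bits is uniform. For large $n$, every row $i$, every value $w$ of that row, and every polynomial $F$ of degree at most $D$ in the other rows,*

$$\mathbb E_P[F^2\mid\text{row }i=w]\le2\,\mathbb E_QF^2.\tag{8}$$

*Moreover, $|\mathbb E_PF-\mathbb E_QF|\le o(1)(\mathbb E_QF^2)^{1/2}$ for all polynomials $F$ of degree at most $D$ in the free bits.*

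*Proof.* Let $\Lambda=dP/dQ$, and take all function norms under $Q$. A set of free bits is a family $(A_k)$ of sets of rows. Only families with $k\in K$ and $A_k\subseteq T_k$ contribute to $\Lambda$. The Fourier coefficient is $\prod_k\hat\phi_k(A_k)$ if every row lies in an even number of the $A_k$, and zero otherwise.

Consider total degree $j\le3D$. At most $j/4$ sets are nonempty, so there are at most $n^{j/4}2^j$ choices of columns and set sizes. For each choice, the squared coefficients sum to at most $O(1)^j$ times the probability that independent uniform sets of those sizes cover every row evenly.

Reveal the $j$ elements of these sets one at a time. At least $j/2$ must repeat an earlier row, and each does so with conditional probability $O(j/n)$. Hence the degree-$j$ part of $\Lambda$ satisfies

$$\|\Lambda^{=j}\|_2^2\le n^{j/4}\,O(j/n)^{j/2}\le O(D^2/n)^{j/4}.\tag{9}$$

The last claim of the lemma follows by Cauchy–Schwarz.

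Now fix row $i$ to $w$. A contributing family is determined by its part outside row $i$, because every $|A_k|$ is even. At least three quarters of its elements lie outside that row. Thus $\Lambda(w,\cdot)$ has mean one, so the row is uniform. Also, the degree-$j$ part $\Lambda_j$ of $\Lambda(w,\cdot)$ obeys the final bound in (9) for $j\le2D$.

Hypercontractivity [20] states that $\|F\|_t\le(t-1)^{\deg(F)/2}\|F\|_2$ for $t\ge2$. With Hölder's inequality it gives

$$|\mathbb E_Q[\Lambda_jF^2]|\le\|\Lambda_j\|_{D+1}\|F\|_{2+2/D}^2\le e^2\,O(D^6/n)^{j/8}\|F\|_2^2 .$$

The sum over $1\le j\le2D$ is $o(1)\|F\|_2^2$, which proves (8). □

### 4.3 Avoiding the discontinuity

The counterexample must survive a small amount of noise in the weights. We use the columns in $J$ to move all pre-activations away from zero at once. The proof is a weighted second moment argument in the manner of [1].

**Lemma 4.** *Fix $\alpha\in(0,1/2)$. Uniformly over $b\in\mathbb R^n$, w.h.p. over the free bits in $J$ there is $\xi\in\{-1,1\}^J$ with $|b_i+2\epsilon(V_J\xi)_i|\ge n^{1/2-\alpha}$ for all $i$.*

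*Proof.* Row $i$ has $m=m_i=\Omega(n)$ free bits in $J$. Let $s$ be the coordinate sum on $\{-1,1\}^m$ divided by $\sqrt m$. The row's condition excludes an interval $I$ of values of $s$, of length $o(1)$.

On each of the two parity classes of the cube, put

$$\omega_i=\mathbb 1[s\notin I]\,(1+t_1+t_2\operatorname{sign}s),$$

choosing $t_1,t_2$ so that $\mathbb E\omega_i=1$ and $\mathbb E[s\omega_i]=0$ on that class. On either class, $s$ has mean zero and variance one, and is asymptotically Gaussian. The linear system for $(t_1,t_2)$ therefore has a matrix tending to $\operatorname{diag}(1,\sqrt{2/\pi})$ and a right side tending to zero. Thus $\omega_i\ge0$ and $\operatorname{Var}\omega_i=o(1)$, uniformly in $I$. By symmetry, the Fourier levels $1$, $m-1$ and $m$ of $\omega_i$ vanish.

For $\zeta\in\{-1,1\}^m$ with mean $\bar\zeta$, let $\kappa_j$ be the average of $\prod_{k\in A}\zeta_k$ over sets $A$ of size $j$. We claim that

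$$|\kappa_j|\le C(\bar\zeta^2+1/m)\qquad(2\le j\le m-2).\tag{10}$$

We may assume $|\bar\zeta|\le1/4$, and also $j\le m/2$ because $|\kappa_j|=|\kappa_{m-j}|$. The recurrence $(m-j)\kappa_{j+1}=m\bar\zeta\kappa_j-j\kappa_{j-1}$ proves (10) for $j=2,3$. It also gives $|\kappa_{j+1}|\le\max\{|\kappa_j|,|\kappa_{j-1}|\}$ for $j\le3m/8$. For larger $j$, note that $\mathbb E_\zeta\kappa_j^2=\binom mj^{-1}$ and that $\kappa_j$ depends only on $\bar\zeta$. So $\kappa_j^2\le2^m\binom m{\lfloor3m/8\rfloor}^{-2}$, which is exponentially small.

Let $Y=\mathbb E_\xi\prod_i\omega_i((V_{ik}\xi_k)_k)$, where $\xi$ is uniform and $k$ runs over the free positions of row $i$ in $J$. Then $\mathbb EY=1$. For uniform $\zeta\in\{-1,1\}^J$, let $\bar\zeta_i$ be its mean on those positions. Fourier expansion, (10) and Hölder's inequality give

$$\mathbb EY^2\le\mathbb E_\zeta\exp\Big(o(1)\sum_i(\bar\zeta_i^2+1/m_i)\Big)\le e^{o(1)}\max_i\mathbb E_\zeta e^{o(n)\bar\zeta_i^2}=1+o(1).$$

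The last step uses $\mathbb Ee^{tm_i\bar\zeta_i^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. Hence $Y>0$ w.h.p., and any $\xi$ that contributes to $Y$ is as required. □

**Corollary 3.** *Let $\gamma\le c_1\eta^{\ell/3}/40$ and fix $\alpha\in(0,1/2)$. W.h.p. over the context and $V\sim P$, there is $z\in Z$, with input of the form (6), such that $\nu_i(z)\ge n^{1/2-\alpha}$ for all $i$.*

*Proof.* Apply Lemma 2, given $u$, to choose $\xi_K$. Apply Lemma 4 with $b=a^1+2\epsilon V_K\xi_K$ to choose $\xi_J$. The resulting input changes at most $2(qn+|J|)\le pn$ coordinates. Let $y$ be its first-layer pattern.

The block $V_J$ has its original law, so w.h.p. $\|V_J\|\le3\sqrt n$. Hence at most $36\epsilon^2|J|/\tau^2\le|T|/10$ rows have $|2\epsilon(V_J\xi_J)_i|>\tau\sqrt n$. W.h.p. at least $0.4|T|$ rows of $T$ have $u_i=-\bar x^1_i$. By (6), at least $0.2|T|\ge\tau n/10$ neurons flip. Since $y$ is independent of the later layers, Lemma 1 gives $z\in Z$. □

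### 4.4 Smoothing a certificate

Let $N_\theta$ be the noise operator that resamples each bit with probability $1-e^{-\theta}$. It multiplies the degree-$j$ part of a function by $e^{-\theta j}$.

We use a special case of a theorem of Mendel and Naor [19, Theorem 5.1]. There are absolute constants $B\ge1$ and $c,C>0$ such that, if a real function $\varphi$ on a cube has no Fourier coefficients of degree below $m$, then

$$\|N_s\varphi\|_{4/3}\le Ce^{-cms^B}\|\varphi\|_{4/3}\qquad(0<s\le1).\tag{11}$$

Set $\alpha=1/(28B+14)$ and $\theta=n^{-3\alpha}$. Call a quantity *negligible* if it is at most $\exp(-\Omega(n^\alpha))$. The next lemma is a form of the approximation theorems in [14, 21]. The recursion in its proof is due to Kothari and Lin.

**Lemma 5.** *Let $A$ map a cube to positive semidefinite $r\times r$ matrices of norm at most one. There is a polynomial $S$ of degree at most $D$, positive semidefinite on the cube, such that $(\mathbb E\|N_\theta A-S\|_F^2)^{1/2}$ is at most $r^2$ times a negligible quantity.*

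*Proof.* Let $t=\lceil n^\alpha\rceil$ and $s=\theta/t$. Define $A_0=A$, $G_m=A_m^{1/2}$ and $A_{m+1}=N_sA_m-(N_sG_m)^2$.

The matrix $A_{m+1}$ is the variance of $G_m$ under noise, so it is positive semidefinite. If $\|A_m\|\le4^{-m}$ everywhere, then subtracting $2^{-m-1}I$ from $G_m$ leaves this variance unchanged and shows $\|A_{m+1}\|\le4^{-m-1}$. Unrolling the recursion gives

$$N_\theta A=\sum_{m<t}N_{(t-1-m)s}\big[(N_sG_m)^2\big]+A_t .$$

By duality, the $L^4$ distance from $N_s\psi$ to the polynomials of degree at most $D/2$ is the supremum of $\mathbb E[\psi N_s\varphi]$ over functions $\varphi$ orthogonal to those polynomials with $\|\varphi\|_{4/3}\le1$. If $|\psi|\le1$, this distance is negligible by (11), since $Ds^B=\Omega(n^{2\alpha})$.

Approximate $N_sG_m$ entrywise in this way by a symmetric matrix polynomial $H_m$. Take $S=\sum_{m<t}N_{(t-1-m)s}[H_m^2]$. Noise preserves positive semidefiniteness and increases neither degrees nor $L^2$ norms. Cauchy–Schwarz and $\|A_t\|\le4^{-t}$ give the error bound. □

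*Proof of Theorem 3, Statement 2.* A certificate for the $\nu_i$ gives one for $\tilde\nu_i=\nu_i-1$, by adding $\sum_{i\ge1}\sigma_i$ to $\sigma_0$. So we work with $\tilde\nu_i$, and put $\tilde\nu_0=1$. Take $\gamma$ as in Corollary 3 and $R=\exp(n^{\alpha/2})$. A negligible quantity remains negligible after multiplication by $\operatorname{poly}(n,R)$.

A typical context fixes $Z$ and $U$, and we may assume $r=\dim U\le R$. Let $\mathcal G$ be the set of values of the free bits for which a certificate of size at most $R$ exists. We bound $Q(\mathcal G)$.

*Normalization.* Choose $r$ points of $Z$ that maximize the absolute determinant of the evaluation matrix of $U$. By Cramer's rule, the basis of $U$ dual to these points gives a vector $v(z)\in[-1,1]^r$.

For $V\in\mathcal G$, write $\sigma_i=v^\top A_i(V)v$ with $A_i(V)\succeq0$. Set $A_i(V)=0$ otherwise. The diagonal entries of $A_i$ are values of $\sigma_i$, and (7) bounds $\sigma_0$, so $\|A_i\|\le\operatorname{poly}(n,R)$. With $F_i=\tilde\nu_i\,v^\top A_iv$, we have

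$$\sum_{i=0}^nF_i(V,z)=-\mathbb 1_{\mathcal G}(V)\qquad\forall V,\ \forall z\in Z.\tag{12}$$

*Truncation.* Let $\Pi_0$ project functions of $V$ onto degree at most $D$. For $i\ge1$, let $\Pi_i$ retain the monomials with at most $D$ bits outside row $i$.

Since $\tilde\nu_i$ is affine in row $i$, we can write $F_i(V,z)=\langle\mathbf F_i(V),\mathbf c_i(z)\rangle$. Here $\mathbf F_i$ lists the entries of $A_i$ and their products with the bits of that row, and both vectors have norm at most $\operatorname{poly}(n,R)$.

The function $(\Pi_i-\Pi_0)N_\theta\mathbf F_i$ contains only monomials of degree above $D$. Its $L^2(Q)$ norm is thus at most $e^{-\theta D}\operatorname{poly}(n,R)$, which is negligible. It has degree at most $D$ outside row $i$, so its $L^2(P)$ norm is negligible by Lemma 3. Applying $\Pi_0N_\theta$ to (12) now gives

$$\Phi(V):=\Pi_0N_\theta\mathbb 1_{\mathcal G}(V)\le-\sum_{i=0}^n\Pi_iN_\theta F_i(V,z)+e_1(V)\qquad\forall z\in Z,\tag{13}$$

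where $e_1\ge0$ does not depend on $z$ and $\mathbb E_Pe_1$ is negligible.

*Positivity.* Fix $i\ge1$. Write $V=(w,V')$, where $w$ is row $i$, and let $w'$ be a noisy copy of $w$. Then

$$\Pi_iN_\theta F_i(V,z)=\mathbb E_{w'}\big[\tilde\nu_i(w',z)\,v(z)^\top M_{w'}(V')\,v(z)\big],\tag{14}$$

where $M_{w'}$ is the part of degree at most $D$ of $N_\theta[A_i(w',\cdot)]$.

Apply Lemma 5 to a rescaling of $A_i(w',\cdot)$. This gives a positive semidefinite polynomial $S_{w'}$ of degree at most $D$ at negligible $L^2(Q)$ distance from $M_{w'}$. Both have $L^2(Q)$ norm at most $\operatorname{poly}(n,R)$. By (8), these bounds also hold under $P$ given $w$, for every $w$ and $w'$.

Call $V$ *vulnerable* if it has a point $z$ as in Corollary 3, and take such a point. By (6),

$$\mathbb E_{w'}\nu_i(w',z)\ge e^{-\theta}n^{1/2-\alpha}-\theta|a_i^1|\ge n^{1/2-\alpha}/2 .$$

The fluctuation is a sum of independent bounded terms with total variance $O(\theta n)$. By Bernstein's inequality, $\tilde\nu_i(w',z)<0$ has probability at most a negligible number $\chi$. Therefore (14) is at least

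$$-\operatorname{poly}(n,R)\Big(\mathbb E_{w'}\|M_{w'}-S_{w'}\|_F+\sqrt\chi\,\big(\mathbb E_{w'}\|S_{w'}\|_F^2\big)^{1/2}\Big).$$

This error does not depend on $z$, and its $P$-mean is negligible. For $i=0$, the same conclusion follows by applying Lemma 5 to $A_0$ on all free bits. Hence (13) gives $\Phi(V)\le e_2(V)$ for every vulnerable $V$, where $e_2\ge0$ has negligible $P$-mean.

*Conclusion.* We have $\mathbb E_Q\Phi=Q(\mathcal G)$ and $\mathbb E_Q\Phi^2\le1$. Lemma 3 and Cauchy–Schwarz yield

$$Q(\mathcal G)\le\mathbb E_P\Phi+o(1)\le\sqrt{2\,P(V\text{ is not vulnerable})}+o(1).$$

Average over typical contexts. By Corollary 3 and Jensen's inequality, the right side tends to zero. Statement 2 follows with $c=\min\{\alpha/2,\,c_1/40\}$. □

## References

1. Achlioptas, D., and Peres, Y. The threshold for random $k$-SAT is $2^k\log 2-O(k)$. *Journal of the American Mathematical Society 17* (2004).
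2. Bandeira, A. S., Kunisky, D., and Wein, A. S. Computational hardness of certifying bounds on constrained PCA problems. In *ITCS* (2020).
3. Brown-Cohen, J., and Raghavendra, P. Extended formulation lower bounds for refuting random CSPs. In *SODA* (2020).
4. Cho, Y., and Saul, L. K. Kernel methods for deep learning. In *NeurIPS* (2009).
5. Diakonikolas, I., Kane, D. M., and Stewart, A. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS* (2017).
6. Fazlyab, M., Robey, A., Hassani, H., Morari, M., and Pappas, G. J. Efficient and accurate estimation of Lipschitz constants for deep neural networks. In *NeurIPS* (2019).
7. Ghosh, M., Jeronimo, F. G., Jones, C., Potechin, A., and Rajendran, G. Sum-of-squares lower bounds for Sherrington–Kirkpatrick via planted affine planes. In *FOCS* (2020).
8. Goodfellow, I. J., Shlens, J., and Szegedy, C. Explaining and harnessing adversarial examples. In *ICLR* (2015).
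9. Han, S., and Gómez, A. Single-neuron convexifications for binarized neural networks. Technical report (2021).
10. Hubara, I., Courbariaux, M., Soudry, D., El-Yaniv, R., and Bengio, Y. Binarized neural networks. In *NeurIPS* (2016).
11. Joag-Dev, K., and Proschan, F. Negative association of random variables with applications. *Annals of Statistics 11* (1983).
12. Khalil, E. B., Gupta, A., and Dilkina, B. Combinatorial attacks on binarized neural networks. In *ICLR* (2019).
13. Kim, W., and Luedtke, J. On integer programming for the binarized neural network verification problem. arXiv:2510.01525 (2025).
14. Kothari, P. K., and Lin, A. D. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300 (2026).
15. Lee, J. R., Raghavendra, P., and Steurer, D. Lower bounds on the size of semidefinite programming relaxations. In *STOC* (2015).
16. Lubczyk, D., and Neto, J. Neuron pairs in binarized neural networks robustness verification via integer linear programming. In *ISCO* (2024).
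17. Lyu, B., and Huchette, J. Verifying binarized neural networks: Convex relaxations, mixed-integer programming, and consistency. Manuscript.
18. Mao, Y., Zhang, Y., and Vechev, M. Expressiveness of multi-neuron convex relaxations in neural network certification. In *ICLR* (2026).
19. Mendel, M., and Naor, A. Nonlinear spectral calculus and super-expanders. *Publications Mathématiques de l'IHÉS 119* (2014).
20. O'Donnell, R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
21. Pelleriti, N., and Pokutta, S. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578 (2026).
22. Salman, H., Yang, G., Zhang, H., Hsieh, C.-J., and Zhang, P. A convex relaxation barrier to tight robustness verification of neural networks. In *NeurIPS* (2019).
23. Szegedy, C., Zaremba, W., Sutskever, I., Bruna, J., Erhan, D., Goodfellow, I., and Fergus, R. Intriguing properties of neural networks. In *ICLR* (2014).
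24. Yang, J., Ðurašinović, S., Lasserre, J.-B., Magron, V., and Zhao, J. Verifying properties of binary neural networks using sparse polynomial optimization. In *ICLR* (2025).
25. Yin, Y. Q., Bai, Z. D., and Krishnaiah, P. R. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probability Theory and Related Fields 78* (1988).
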